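\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{prosealgorithm}[1]{\begin{quote}\textbf{\textit{#1}:}\ \ignorespaces}{\end{quote}}
\newcommand{\TBP}{\textsc{Timely Bin Packing}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Probe}{Probe}
\DeclareMathOperator{\Pair}{Pair}
\DeclareMathOperator{\Match}{Match}
\DeclareMathOperator{\Mixed}{Mixed\text{-}Greedy}

\title{Online Timely Bin Packing:\\
A Tight Deterministic Bound and a Randomized Algorithm Below It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
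In online \TBP{}, each item comes with a size and a deadline and may wait until that deadline, and each bin leaves as soon as it is packed. The goal is to use few bins. Aminian's Discrete-Greedy and the Thrifty-Greedy algorithm of Chiang, Hon, Huang, and Yang are both $2$-competitive, while the best previous lower bound was $1.5$. Chiang et al.\ asked for the optimal deterministic ratio, and whether a randomized algorithm can have a ratio below $2$.

We answer both questions. First, every deterministic online algorithm can be forced to use $2k-1$ bins on an input with optimum $k$, for every $k\ge1$. The optimal deterministic competitive ratio is therefore exactly $2$. Second, we give a polynomial-time randomized algorithm that is $269/136$-competitive against an oblivious adversary, where $269/136<1.978$. It works for arbitrary sizes and deadlines, and its guarantee has no additive term.
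\end{abstract}

\section{Introduction}

An algorithm for classical online \textsc{Bin Packing} must choose a bin for an item at once, but it can keep adding to that bin for as long as it likes. Online \TBP{}, due to Khattar~\cite{khattar}, reverses these two rules. An item may wait, up to a given deadline, but a bin is filled in a single step and is then gone. One may think of parcels in a depot, each with a latest shipping date, and of trucks that are paid for per departure.

Waiting is free in this model, so the difficulty is to decide which other items should accompany an item that is due. All previous algorithms lose a factor of at least $2$ on these decisions. We show that this loss is unavoidable for deterministic algorithms, and that randomization reduces it.

\subsection{Problem Definition}

An input $I$ is a finite set of items. Item $p$ has a size $s(p)\in(0,1]$, an arrival time $a_p$, and a deadline $d_p\ge a_p$, and we call $[a_p,d_p]$ its \emph{interval}. For a set $Q$ of items, $s(Q)$ is their total size. A solution partitions the items into bins of total size at most $1$, and gives each bin a packing time that lies in the intervals of all its items. Its cost is the number of nonempty bins.

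An online algorithm learns of an item at its arrival time. As usual, all arrivals at time $t$ are revealed before the algorithm acts at time $t$. An item is \emph{pending} from its arrival until it is packed. \emph{Deadline order} is the order of nondecreasing deadlines, with ties broken by order of arrival and then by a fixed index.

We write $\mathcal A(I)$ for the cost of algorithm $\mathcal A$, and $\OPT(I)$ for the minimum cost. A deterministic algorithm is \emph{$c$-competitive} if $\mathcal A(I)\le c\,\OPT(I)$ for all $I$. A randomized algorithm is \emph{$c$-competitive against an oblivious adversary} if $\E[\mathcal A(I)]\le c\,\OPT(I)$ for every input $I$ fixed in advance. In both cases, the \emph{competitive ratio} is the infimum of these values $c$.

\subsection{Prior Work}

The first deterministic lower bound, $1.2$, is due to Khattar~\cite{khattar}. Aminian raised it to $1.5$~\cite[Theorem~4.5.12]{aminian} and gave a randomized lower bound that tends to $1.5$ as the input grows~\cite[Theorem~4.2.2]{aminian}. Aminian also obtained the upper bound of $2$~\cite[Theorem~4.2.10]{aminian}. The algorithm, \emph{Discrete-Greedy}, follows an optimal packing in which items may be cut, and spends an extra bin on each item that is cut.

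Chiang, Hon, Huang, and Yang~\cite{chiang} proposed \emph{Thrifty-Greedy}. When an item is due, this algorithm goes through the pending items in deadline order and takes every item that still fits. They proved that its competitive ratio is exactly $2$, and that it has the optimal deterministic ratio for identical sizes and for sizes in $\{1/3,2/3\}$. Their paper leaves open the deterministic gap between $1.5$ and $2$, and the existence of a randomized algorithm with ratio below $2$. We know of no later progress on either question.

\subsection{Our Contributions}

\paragraph{Deterministic algorithms.}
Theorem~\ref{thm:det} shows that, for every $k\ge1$, each deterministic online algorithm uses at least $2k-1$ bins on some input with optimum $k$. This is tight for every $k$. In particular, Thrifty-Greedy and Discrete-Greedy have the best possible deterministic ratio.

The adversary repeatedly releases two tiny items and one item that nearly fills a bin, as in the tight example for Thrifty-Greedy~\cite{chiang}. It then runs a binary search that determines both the later sizes and the later arrival times. Choosing sizes by a geometric binary search is a technique of Balogh, B\'ek\'esi, D\'osa, Epstein, and Levin~\cite{balogh1,balogh2}. Making a deadline turn out early or late after the algorithm has acted is an idea used by Chiang, Hon, Iwama, and Yang~\cite{dispatch} in a different model. Our construction couples the two, so that either response of the algorithm costs it two bins, while the offline solution pays one.

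\paragraph{Randomized algorithms.}
Theorem~\ref{thm:rand} shows that our algorithm $\Mixed$ is $269/136$-competitive against an oblivious adversary. It thus beats every deterministic algorithm in the worst case. Moreover, no outcome of its random choices uses more than $2\,\OPT(I)$ bins.

Call an item \emph{huge} if its size exceeds $2/3$. We design one procedure that saves bins, relative to $2\,\OPT(I)$, when many optimal bins contain a huge item. It occasionally sends a huge item early, hoping that the urgent items fit beside it. We design four more procedures that together save bins when many optimal bins contain no huge item. They start from a variant of Discrete-Greedy and try to fill its extra bins. $\Mixed$ runs one of the five procedures, chosen at random.

\subsection{Other Related Work}

In online bin packing with dispatch deadlines~\cite{dispatch}, an item must be assigned to a bin on arrival, although the bin may leave later. There, First-Fit has ratio $16/7$, and no deterministic algorithm has ratio below $11/5$. That lower bound relies on immediate assignment and does not apply to \TBP{}. In bin packing with delays, items may wait at a cost; see Epstein~\cite{epstein} and the references there.

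\section{The Proposed Algorithm}
\label{sec:algorithm}

We describe the five procedures and then combine them. Each is an online algorithm in its own right, and each runs in polynomial time.

\subsection{Probing with Huge Items}

The first procedure keeps the pending items of size at most $1/2$ in a \emph{list}, sorted in deadline order. To \emph{load} a huge item $z$ is to pack it together with the longest prefix of the list that has total size at most $1-s(z)$. A \emph{regular bin} consists of the longest prefix of the list that has total size at most $1$. The execution is divided into \emph{phases}: each regular bin ends the current phase and starts the next one.

\begin{prosealgorithm}{Probe}
Pack each item of size in $(1/2,2/3]$ alone when it arrives. At time $t$, first load every pending huge item with deadline $t$. Then, while the first item $p$ of the list has deadline $t$, do the following.
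\begin{enumerate}
\item If this is the first iteration of the loop in the current phase, and $p$ arrived strictly after the packing times of all previous regular bins, toss an independent coin that shows heads with probability $1/4$.
\item If a coin was tossed in this iteration, it shows heads, and some huge item is pending, load a smallest pending huge item. We call this item a \emph{probe}. In all other cases, pack a regular bin.
\end{enumerate}
\end{prosealgorithm}

A phase has at most one probe, and a regular bin removes at least one item. Hence the loop terminates, and all deadlines are met.

\subsection{Forming Batches}

The other four procedures share a deterministic division of the input into \emph{batches} $Q_1,Q_2,\ldots$, formed at times $t_1\le t_2\le\cdots$. The \emph{queue} holds, in deadline order, the items that have arrived and are not yet in a batch. The queue is only a bookkeeping device: an item stays in it until its batch is formed, even if a procedure has already packed the item.

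\begin{prosealgorithm}{Batching}
At time $t$, form new batches for as long as an item in the queue has deadline $t$, or the most recent batch has a last item (defined below) with deadline $t$.
\begin{enumerate}
\item If the queue has total size at most $1$, the new batch is the whole queue, which may be empty. Such a batch is \emph{light} and has no designated last item.
\item Otherwise, the new batch $Q_j$ is the shortest prefix of the queue with total size more than $1$. Such a batch is \emph{heavy}. Its final item $c_j$ is its \emph{last item}, and $Q_j\setminus\{c_j\}$ is its \emph{core}.
\end{enumerate}
\end{prosealgorithm}

The time $t_j$ lies in the interval of every item of $Q_j$. A heavy batch $Q_j$ is always followed by another batch, and $t_{j+1}\le d_{c_j}$. Since a core fits in one bin, we could pack each light batch in one bin and each heavy batch in two. This is a variant of Discrete-Greedy, and the next lemma plays the role of Aminian's fractional bound.

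\begin{lemma}\label{lem:batches}
The number of batches is at most $\OPT(I)$.
\end{lemma}
\begin{proof}
Put $t_0=-\infty$. We show by induction on $j\ge0$ that any solution packs at least $j$ bins by time $t_j$. Given $j\ge1$, let $i<j$ be the largest index such that $Q_i$ is light or contains an item with deadline after $t_j$. Let $i=0$ if there is no such index. Just after $Q_i$ is formed, the queue has no item with deadline at most $t_j$. So every item with deadline at most $t_j$ that is in the queue later has its interval inside $(t_i,t_j]$. It suffices to find $j-i$ bins of the solution packed in $(t_i,t_j]$.

If $j-i\ge2$, then $Q_{i+1},\ldots,Q_{j-1}$ are heavy and contain only such items. Their total size exceeds $j-i-1$, so they need at least $j-i$ bins. If $j-i=1$, then $Q_j$ was not caused by a last item of $Q_i$, because such an item would have deadline after $t_j$. It was therefore caused by an item in the queue with deadline $t_j$, and this item needs a bin in $(t_i,t_j]$.
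\end{proof}

Define the \emph{surplus} of a batch by $\sigma_j=s(Q_j)-1$ if it is heavy, and by $\sigma_j=s(Q_j)$ if it is light. An item is \emph{large} if its size exceeds $1/3$. A \emph{key item} is a large item of size at least $\sigma_j$ in a heavy batch $Q_j$. We will use three immediate facts.
\begin{itemize}
\item A batch contains at most three large items.
\item After a key item is removed from its batch, the rest fits in one bin.
\item In a heavy batch, $s(c_j)\ge\sigma_j$. So $c_j$ is a key item whenever it is large.
\end{itemize}

\subsection{Packing the Batches}

Our first way to save a bin is to let the last item of a batch take items from the next batch. For a heavy batch $Q_j$, start a bin with $c_j$. Go through $Q_{j+1}$ in order of nonincreasing size, adding each item that fits. Let $T_j$ be the set of added items, and let $L_j=Q_{j+1}\setminus T_j$. We call $j$ \emph{profitable} if $L_j$ is empty, or if $Q_{j+1}$ is heavy and $s(L_j)\le1$.

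\begin{prosealgorithm}{Pair}
When $Q_j$ is formed, there are two cases.
\begin{enumerate}
\item If $c_{j-1}$ is being held and $j-1$ is profitable, pack $\{c_{j-1}\}\cup T_{j-1}$ in one bin and $L_{j-1}$, if nonempty, in another. We say that $j-1$ is \emph{used}.
\item Otherwise, pack $c_{j-1}$ alone if it is being held. If $Q_j$ is light, pack it in one bin. If $Q_j$ is heavy, pack its core in one bin and hold $c_j$.
\end{enumerate}
\end{prosealgorithm}

This is feasible because $t_j\le d_{c_{j-1}}$ whenever $Q_{j-1}$ is heavy.

Our second way is to let a key item wait for a large partner. Number the key items of each batch in deadline order, and fix $r\in\{1,2,3\}$.

\begin{prosealgorithm}{Match$_r$}
When $Q_j$ is formed, consider its unpacked items.
\begin{enumerate}
\item If their total size is at most $1$, pack them in one bin.
\item Otherwise, if $Q_j$ has an $r$th key item, \emph{park} that item and pack the others in one bin. If it has no $r$th key item, use one bin for the core and one for the last item.
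\end{enumerate}
After the arrivals at any time, and again after handling each batch, perform a \emph{check}: while some parked item and some unpacked large item $y$ in the queue fit together, pack them in one bin. We say that $y$ is \emph{pulled}. An item still parked at its deadline is packed alone, after all other actions at that time.
\end{prosealgorithm}

In step~2, no key item of $Q_j$ has been pulled, since step~1 would then apply. Hence the step is well defined and feasible. Ties in a check are broken by index.

\begin{prosealgorithm}{Mixed-Greedy}
Before the input starts, choose $\Probe$ with probability $6/17$, $\Pair$ with probability $2/17$, and each of $\Match_1,\Match_2,\Match_3$ with probability $3/17$. Run the chosen procedure on the entire input.
\end{prosealgorithm}

\section{Performance Analysis}

We first determine what deterministic algorithms can achieve. We then analyze $\Probe$, and finally $\Mixed$.

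For the upper bounds, fix a nonempty input $I$ and an optimal solution $O^*$. Let $N=\OPT(I)$, let $h$ be the number of huge items, and let $X$ be the number of heavy batches. Put $D=N-X$. The total size of the input is $X+\sum_j\sigma_j$ and is at most $N$, so
\begin{equation}\label{eq:surplus}
\sum_j\sigma_j\le D.
\end{equation}
A heavy batch has positive surplus, so the integer $D$ is at least $1$. Give each light batch an \emph{allowance} of one bin, and each heavy batch an allowance of two. By Lemma~\ref{lem:batches}, the total allowance is at most $N+X=2N-D$. Neither $\Pair$ nor $\Match_r$ exceeds the total allowance, so each uses at most $2N-1$ bins.

\subsection{Deterministic Algorithms}

Fix a deterministic online algorithm $\mathcal A$ and an integer $k\ge1$. The adversary plays $k$ rounds. It maintains integers $\ell_i<u_i$, starting from $\ell_1=0$ and $u_1=2^k$, and in round $i$ it sets
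\[
m_i=\frac{\ell_i+u_i}{2},\qquad g_i=2^{-m_i-1},\qquad \tau_i=\ell_i+\frac{i}{k+1}.
\]
In round $i<k$, it releases the following three items at time $\tau_i$.
\[
\begin{array}{c|ccc}
\text{item}&x_i&y_i&z_i\\\hline
\text{size}&g_i&g_i&1-g_i\\
\text{deadline}&\tau_i&m_i&2^k
\end{array}
\]
The algorithm must pack $x_i$ at time $\tau_i$. If $y_i$ is in the same bin, the round is \emph{joint}, and the adversary sets $(\ell_{i+1},u_{i+1})=(\ell_i,m_i)$. Otherwise, the round is \emph{split}, and it sets $(\ell_{i+1},u_{i+1})=(m_i,u_i)$. In round $k$, it releases only $x_k$, with size $g_k$ and with arrival time and deadline $\tau_k$.

We have $u_i-\ell_i=2^{k-i+1}$, so each $m_i$ is an integer strictly between $\ell_i$ and $u_i$. It follows that the $m_i$ are distinct, that $g_i\le1/4$, and that $\tau_i<m_i<2^k$. Also, $\tau_1<\cdots<\tau_k$. For $i<j\le k$, the update rule gives
\begin{align}
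g_j\ge2g_i\quad\text{and}\quad\tau_j<m_i&\qquad\text{if round $i$ is joint},\label{eq:joint}\\
2g_j\le g_i\quad\text{and}\quad\tau_j>m_i&\qquad\text{if round $i$ is split}.\label{eq:split}
\end{align}
Let $I_k$ be the resulting input.

\begin{lemma}\label{lem:lb-alg}
$\mathcal A(I_k)\ge2k-1$.
\end{lemma}
\begin{proof}
Call the items $x_i$ and $y_i$ \emph{tiny}. For $i<k$, both tiny items of round $i$ are packed before $\tau_{i+1}$. In a joint round they are packed at $\tau_i$, and in a split round their deadlines precede $\tau_{i+1}$ by~\eqref{eq:split}. Hence no bin has tiny items from two different rounds. Each split round thus accounts for two bins with tiny items. Each joint round accounts for one, and so does round $k$.

It remains to show that $z_i$ is alone in its bin when round $i$ is joint. It cannot share a bin with another item $z_j$, as both have size at least $3/4$. The tiny items of earlier rounds have left before it arrives. The items $x_i$ and $y_i$ share a bin and have total size $2g_i$, so $z_i$ does not fit with them. Every later tiny item has size at least $2g_i$ by~\eqref{eq:joint}, so it does not fit with $z_i$ either. Each joint round therefore accounts for a second bin, and the total is at least $2(k-1)+1$.
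\end{proof}

\begin{lemma}\label{lem:lb-opt}
$\OPT(I_k)=k$.
\end{lemma}
\begin{proof}
The items $x_1,\ldots,x_k$ have disjoint intervals, so $k$ bins are necessary. We pack one bin at each time $\tau_i$. Below, the \emph{spare} at round $i$ is the item $z_{i'}$ of the latest split round $i'<i$, if there is one.
\begin{itemize}
\item In a joint round $i$, pack $x_i$ and $z_i$.
\item In a split round $i$, pack $x_i$, $y_i$, and the spare.
\item In round $k$, pack $x_k$, the items $y_i$ of all joint rounds, and the spare.
\end{itemize}
Every item is packed exactly once. The times are valid by~\eqref{eq:joint}, and because each $z_i$ has deadline $2^k$.

A bin of the first kind has total size $1$. In a bin of the second kind, the tiny items have total size $2g_i$. The sizes $g_i$ of the joint rounds are distinct powers of two smaller than $g_k$, so the tiny items in the final bin have total size at most $2g_k$. In both of these cases, the tiny items fit beside the spare by~\eqref{eq:split}. If there is no spare, their total size is at most $1/2$.
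\end{proof}

Together with the bound of $2N-1$ for $\Pair$, the two lemmas give our first theorem.

\begin{theorem}\label{thm:det}
For every deterministic online algorithm $\mathcal A$ and every integer $k\ge1$, there is an input $I$ with $\OPT(I)=k$ and $\mathcal A(I)\ge2k-1$. The deterministic algorithm $\Pair$ uses at most $2\,\OPT(I)-1$ bins on every nonempty input. Hence the optimal deterministic competitive ratio is exactly $2$, even if an additive constant is allowed.
\end{theorem}

\begin{remark}
The construction uses sizes as small as $2^{-2^k}$. The theorem concerns unrestricted sizes, and makes no claim about sizes that are bounded away from $0$ or $1$.
\end{remark}

\subsection{Savings from Huge Items}
\label{sec:probe}

Consider an execution of $\Probe$. Let $R$ be the number of regular bins, let $e_j$ be the packing time of the $j$th one, and put $e_0=-\infty$ and $e_{R+1}=\infty$. Phase $R+1$ is the unfinished final phase. We call a phase $j\le R$ \emph{bad} if both of the following hold.
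\begin{itemize}
\item At the start of the phase, the list has no item with deadline at most $e_j$.
\item Exactly one bin of $O^*$ is packed in $(e_{j-1},e_j]$, and it contains a huge item. We call this item the \emph{witness} of the phase.
\end{itemize}
The time ranges $(e_{j-1},e_j]$ are disjoint, so different bad phases have different witnesses. Let $B$ be the number of bad phases; thus $B\le h$.

\begin{lemma}\label{lem:probe-cost}
In every execution, $\Probe(I)\le2N-(h-B)/3$.
\end{lemma}
\begin{proof}
Give a bin of $O^*$ weight $2/3$ if it contains a huge item, weight $1$ if it contains an item of size in $(1/2,2/3]$, and weight $2$ otherwise. The weight of a bin is at least twice the total size of its items of size at most $1/2$.

Let $B_j$ count the bad phases among the first $j$. We claim that, for $0\le j\le R$, the bins of $O^*$ packed by time $e_j$ have total weight at least $j-B_j/3$. We use induction on $j$. Given $j\ge1$, let $i<j$ be the largest index such that, just after regular bin $i$, the list has no item with deadline at most $e_j$. Let $i=0$ if there is no such index. Every item with deadline at most $e_j$ that is in the list later has its interval inside $(e_i,e_j]$.

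Suppose that $j-i\ge2$. For $i<l<j$, let $p_l$ be the first item of the list just after regular bin $l$. Its deadline is at most $e_j$, and so are the deadlines of all items in that bin. The bin and $p_l$ have total size more than $1$, so the bin alone has size more than $1/2$. Consequently, regular bins $i+1,\ldots,j-1$ and the item $p_{j-1}$ have total size more than
\[
\frac{j-i-2}{2}+1=\frac{j-i}{2}.
\]
All these items are packed by $O^*$ in $(e_i,e_j]$. The bins of $O^*$ in this range therefore have weight at least $j-i$.

Now suppose that $j-i=1$. The item that caused regular bin $j$ has its interval inside $(e_i,e_j]$, so $O^*$ has a bin in this range. The weight in the range is at least $1$, unless there is just one bin and it contains a huge item. In that case the weight is $2/3$ and phase $j$ is bad. The claim follows by applying the induction hypothesis to $i$.

Let $w$ be the number of items of size in $(1/2,2/3]$. The claim gives
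\[
R\le2(N-w-h)+w+\tfrac23h+\tfrac13B.
\]
Since $\Probe(I)=R+w+h$, the lemma follows.
\end{proof}

A phase can be bad because its witness was spent as a probe in an earlier phase. Call such a bad phase \emph{spoiled}. We show that every other bad phase needs an unlucky coin toss.

A toss at time $t$ in phase $j$ is \emph{good} if $O^*$ packs exactly one bin in $(e_{j-1},t]$, and this bin contains a huge item that has not been a probe before the toss. Whether a toss is good depends only on $I$, $O^*$, and the earlier tosses.

\begin{lemma}\label{lem:tails}
Every bad phase that is not spoiled contains a good toss that shows tails.
\end{lemma}
\begin{proof}
Let $j$ be such a phase. Let $z$ be its witness, and let $\tau$ be the time at which $O^*$ packs $z$. Let $W$ be the set of items of size at most $1/2$ whose intervals lie inside $(e_{j-1},e_j]$. All of $W$ is packed with $z$ in $O^*$. Hence $s(W)\le1-s(z)$, and $\tau$ lies in the interval of every item of $W$.

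Throughout the phase, the items in the list with deadline at most $e_j$ are exactly the pending items of $W$. They form a prefix of the list. Suppose that a huge item of size at most $s(z)$ were loaded in this phase at a time $\tau$ or later. It would take all remaining items of $W$, and no item would be left to cause the regular bin at time $e_j$. So no such loading takes place.

The first iteration of the loop in this phase is caused by an item of $W$, at some time $t\in[\tau,e_j]$. This item arrived after $e_{j-1}$, so a coin is tossed. The toss is good because the phase is not spoiled. If $d_z\le t$, then $z$ would have been loaded at time $d_z\ge\tau$, in this phase and before the toss, which we have excluded. So $z$ is pending at the toss. On heads, the algorithm would load a huge item of size at most $s(z)$, which is also excluded. The coin therefore shows tails.
\end{proof}

\begin{lemma}\label{lem:probe}
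$\E[\Probe(I)]\le2N-\dfrac{h}{12}+\dfrac{N}{48}$.
\end{lemma}
\begin{proof}
Let $B'$ be the number of spoiled phases, and let $U$ be the number of good tosses.

A toss in phase $j$ is caused by an item whose interval lies inside $(e_{j-1},e_j]$. These ranges are disjoint, so there are at most $N$ tosses. Each toss shows heads with conditional probability $1/4$, given the earlier tosses. Thus the expected number of probes is at most $N/4$. Spoiled phases have distinct probes as their witnesses, so $\E[B']\le N/4$.

Each spoiled phase, and each phase with a good toss, has a huge item that $O^*$ packs in the time range of that phase. No phase is of both kinds. Hence $B'+U\le h$.

Since goodness is determined before a toss, the expected number of good tosses that show tails is $\frac34\E[U]$. Lemma~\ref{lem:tails} now gives
\[
\E[B]\le\E[B']+\tfrac34\E[U]\le\tfrac34h+\tfrac14\E[B']\le\tfrac34h+\tfrac1{16}N.
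\]
Substituting this into Lemma~\ref{lem:probe-cost} completes the proof.
\end{proof}

\subsection{General Inputs}

For an algorithm $\mathcal A$, define its \emph{saving} on $I$ by $\Delta(\mathcal A)=2N-\E[\mathcal A(I)]$. Lemma~\ref{lem:probe} states that
\begin{equation}\label{eq:probe}
12\,\Delta(\Probe)\ge h-N/4.
\end{equation}
The other four procedures cover the case in which $h$ is small. We prove the following lemma in Section~\ref{sec:savings}.

\begin{lemma}\label{lem:savings}
$4\,\Delta(\Pair)+6\sum_{r=1}^3\Delta(\Match_r)\ge N-h$.
\end{lemma}

\begin{theorem}\label{thm:rand}
For every input $I$ fixed in advance,
\[
\E[\Mixed(I)]\le\frac{269}{136}\,\OPT(I).
\]
Moreover, every execution of $\Mixed$ uses at most $2\,\OPT(I)$ bins.
\end{theorem}
\begin{proof}
The empty input costs nothing. For any other input, the probabilities in $\Mixed$, inequality~\eqref{eq:probe}, and Lemma~\ref{lem:savings} give
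\begin{align*}
34\,\Delta(\Mixed)&=12\,\Delta(\Probe)+4\,\Delta(\Pair)+6\sum_{r=1}^3\Delta(\Match_r)\\
&\ge(h-N/4)+(N-h)=3N/4.
\end{align*}
The expected cost is thus at most $(2-3/136)N$. For the second statement, $\Pair$ and $\Match_r$ use at most $2N-1$ bins. $\Probe$ uses at most $2N$ bins by Lemma~\ref{lem:probe-cost}, since $B\le h$.
\end{proof}

\section{Savings from Pairing and Matching}
\label{sec:savings}

We now prove Lemma~\ref{lem:savings}. Everything in this section is deterministic, and all four procedures see the same batches.

A bin of $O^*$ contains at most two large items. Call it a \emph{cross bin} if it contains two key items from different batches. Let $Z$ be the number of cross bins, and let $F$ be the number of profitable indices. We first show that $D$, $F$, and $Z$ cannot all be small when $N-h$ is large. We then show that the procedures turn profitable indices and cross bins into saved bins.

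\subsection{The Structure of the Batches}

\begin{lemma}\label{lem:unprofitable}
Let $Q_j$ be heavy, suppose that $j$ is not profitable, and put $g=1-s(c_j)$. Then at least one of the following holds:
\begin{enumerate}
\item $\sigma_{j+1}>g/2$;
\item $Q_{j+1}$ is heavy, and its items of size more than $g$ have total size more than $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $Q_{j+1}$ is light, it does not fit beside $c_j$, so $\sigma_{j+1}>g$. Assume that it is heavy. Then $s(L_j)>1$, which means that $\sigma_{j+1}>s(T_j)$.

If every item of $L_j$ has size more than $g$, the second statement holds. Otherwise, some item $p$ of size at most $g$ was rejected when $T_j$ was built. At that moment, the items already added had a total size $v$ with $v+s(p)>g$. At least one item had been added, and it was no smaller than $p$, so $v\ge s(p)$. Hence $\sigma_{j+1}>s(T_j)\ge v>g/2$.
\end{proof}

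\begin{lemma}\label{lem:structure}
$N-h\le8D+2F+Z$.
\end{lemma}
\begin{proof}
For a heavy batch $Q_j$, let $\nu_j$ be the number of bins of $O^*$ that contain a key item of $Q_j$. Let $X_0$ and $X_2$ count the heavy batches with $\nu_j=0$ and with $\nu_j\ge2$, respectively. A cross bin contributes two to $\sum_j\nu_j$, and any other bin contributes at most one. Therefore $X-X_0+X_2\le N+Z$, that is,
\begin{equation}\label{eq:nu}
X_2\le D+Z+X_0.
\end{equation}

Let $J$ be the set of indices of heavy batches whose last item is not huge. Then $X\le h+|J|$. If $\nu_j=0$, then $c_j$ is not large, and in particular $j\in J$. For $j\in J$, put $\mu_j=2$ if $\nu_j=0$, and $\mu_j=1$ otherwise. We have
\[
\sum_{j\in J}\mu_j=|J|+X_0
\qquad\text{and}\qquad
1-s(c_j)\ge\mu_j/3\quad\text{for all } j\in J.
\]
We split the sum into three cases.
\begin{itemize}
\item \emph{Case 1: $j$ is profitable.} These indices contribute at most $2F$.
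\item \emph{Case 2: $j$ is not profitable and $\sigma_{j+1}>\mu_j/6$.} These indices contribute at most $6D$, by~\eqref{eq:surplus}.
\item \emph{Case 3: $j$ is not profitable and $\sigma_{j+1}\le\mu_j/6$.} By Lemma~\ref{lem:unprofitable}, $Q_{j+1}$ is heavy, and its items of size more than $\mu_j/3$ have total size more than $1$. If $\mu_j=2$, then $Q_{j+1}$ has two huge items, so $\sigma_{j+1}>1/3$, a contradiction. Thus $\mu_j=1$ and $\sigma_{j+1}\le1/6$. All large items of $Q_{j+1}$ are then key items, and they do not fit in one bin. Hence $\nu_{j+1}\ge2$, and these indices contribute at most $X_2$.
\end{itemize}
Adding the cases and applying~\eqref{eq:nu}, we obtain
\[
|J|+X_0\le2F+6D+X_2\le2F+7D+Z+X_0.
\]
Finally, $N-h=D+X-h\le D+|J|\le8D+2F+Z$.
\end{proof}

\subsection{Counting the Saved Bins}

Let $S_0$ be the number of indices used by $\Pair$.

\begin{lemma}\label{lem:pair}
$\Delta(\Pair)\ge D+S_0$ and $F\le2S_0$.
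\end{lemma}
\begin{proof}
If $j$ is used, then $Q_j$ and $Q_{j+1}$ together take one bin fewer than their allowance. These pairs of batches are disjoint, because nothing is held from $Q_{j+1}$. Every other batch stays within its allowance. The cost is therefore at most $2N-D-S_0$.

If $j$ is profitable and $j-1$ is not used, then $c_j$ is held and $j$ is used. So every profitable index is used or directly follows a used index.
\end{proof}

In the execution of $\Match_r$, call a heavy batch \emph{relieved} if step~1 applies to it. Let $S_r$ be the number of relieved batches. For a cross bin, call the key item from the earlier batch its \emph{early item}. Let $Z_r$ count the cross bins whose early item is the $r$th key item of its batch. Then $Z=Z_1+Z_2+Z_3$. The proof below adapts the usual comparison of a maximal matching with a given matching.

\begin{lemma}\label{lem:match}
For $r\in\{1,2,3\}$, we have $\Delta(\Match_r)\ge D+S_r$ and $Z_r\le6S_r+3D$.
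\end{lemma}
\begin{proof}
Charge the bin of a parked item to the batch of that item. Each batch then stays within its allowance, and a relieved batch is charged at most one bin. This proves the first inequality.

Let $K$ be the number of pulled items. At most $3S_r$ of them belong to relieved batches. In any other batch $Q_j$, the pulled items have total size at most $\sigma_j$. This is immediate for a light batch, and a heavy batch would otherwise be relieved. Pulled items are large, so~\eqref{eq:surplus} gives
\begin{equation}\label{eq:pulled}
K\le3S_r+3D.
\end{equation}

Among the cross bins counted by $Z_r$, at most $3S_r$ have a key item from a relieved batch. Consider any other one. Let $x\in Q_i$ be its early item, and let $y\in Q_j$, with $j>i$, be its other key item. As $Q_i$ is not relieved, $x$ is parked at time $t_i$. As $Q_j$ is not relieved, $y$ is never pulled. Since $x$ and $y$ share a bin in $O^*$, we have $s(x)+s(y)\le1$ and $a_y\le d_x$.

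If $a_y\le t_i$, consider the check that follows the handling of $Q_i$. Otherwise, consider the check that follows the arrivals at time $a_y$. In both cases, $y$ is unpacked and in the queue throughout the check. The item $x$ was parked before the check, and has not been packed alone at its deadline. When the check ends, no parked item fits with $y$. So $x$ has been packed with a pulled item.

Different early items are packed with different pulled items. Hence $Z_r\le3S_r+K$, and~\eqref{eq:pulled} gives the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:savings}]
By Lemmas~\ref{lem:structure}, \ref{lem:pair}, and~\ref{lem:match}, and since $D\ge0$,
\begin{align*}
N-h&\le8D+4S_0+\sum_{r=1}^3(6S_r+3D)\\
&\le4(D+S_0)+6\sum_{r=1}^3(D+S_r)\\
&\le4\,\Delta(\Pair)+6\sum_{r=1}^3\Delta(\Match_r).\qedhere
\end{align*}
\end{proof}

\section{Conclusion}

We have shown that the optimal deterministic competitive ratio for online \TBP{} is exactly $2$, and that a randomized algorithm achieves $269/136$ against an oblivious adversary. Two questions remain.
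\begin{itemize}
\item The optimal randomized ratio lies between $1.5$ and $269/136$, and we do not claim that our analysis is tight. A single procedure that probes, pairs, and matches at the same time might save more than a random choice among them.
\item Our lower bound uses sizes extremely close to $0$ and to $1$. What is the optimal deterministic ratio when all sizes are at most $1-\delta$, for a fixed $\delta>0$?
\end{itemize}

\begin{thebibliography}{9}

\bibitem{aminian}
Aida Aminian.
\emph{Algorithms for Timely Bin Packing, Fair TCP Acknowledgement, and Variants}.
Master's thesis, York University, 2025. Theorem numbers are as quoted in~\cite{chiang}.

\bibitem{balogh1}
J\'anos Balogh, J\'ozsef B\'ek\'esi, Gy\"orgy D\'osa, Leah Epstein, and Asaf Levin.
Online bin packing with cardinality constraints resolved.
arXiv:1608.06415, 2016.

\bibitem{balogh2}
J\'anos Balogh, J\'ozsef B\'ek\'esi, Gy\"orgy D\'osa, Leah Epstein, and Asaf Levin.
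Lower bounds for several online variants of bin packing.
arXiv:1708.03228, 2017.

\bibitem{chiang}
Pei-Lin Chiang, Wing-Kai Hon, Ying-Chia Huang, and Li-Tzu Yang.
Online timely bin packing revisited: A simpler algorithm with optimality in special cases.
arXiv:2611.09611, 2026.

\bibitem{dispatch}
Pei-Lin Chiang, Wing-Kai Hon, Kazuo Iwama, and Li-Tzu Yang.
Online bin packing with dispatch deadlines.
arXiv:2611.08792, 2026.

\bibitem{epstein}
Leah Epstein.
On bin packing with clustering and bin packing with delays.
arXiv:1908.06727, 2019.

\bibitem{khattar}
Khattar.
The 2023 work that introduced \TBP{}, cited here through~\cite[reference~4]{chiang}.

\end{thebibliography}

\end{document}
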